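# Building a Tree That Contains All Stable Splits of a Dissimilarity in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

A split $A|B$ is stable for a dissimilarity if, however $A$ and $B$ are each divided in two, the quartets with one object in each of the four parts support the split on average. Bryant and Berry showed that stable splits are compatible and that constructing exactly these splits is NP-hard. Their rooted counterparts all appear in the average linkage tree, but no corresponding construction has been available for splits. We give a deterministic algorithm that takes any rational dissimilarity on $n$ objects, encoded in $N$ bits, and in time $N^{O(\log^2 n)}$ returns a tree containing every stable split, possibly along with others. At any prescribed resolution, the construction yields a continuous method that is exact on additive data. We also show that if the dissimilarities are averaged before the quartet weight is taken, then finding a containing tree becomes NP-hard.

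*Key Words:* splits; stable splits; tree construction; quartets; compatibility; average linkage tree; quasi-polynomial algorithms.

## 1. INTRODUCTION

Each edge of an unrooted tree divides the set $X$ of objects labelling the tree into two parts. A tree construction method can therefore be judged by the divisions, or **splits**, that it is guaranteed to find. We study how weak the support for a split can be while such a guarantee remains algorithmically possible.

Support is measured with quartets. Given a **dissimilarity** $\delta$ on $X$, the weight of the quartet $uv|yz$ is

$$\beta_\delta(uv|yz)=\tfrac12\big(\min\{\delta(u,y)+\delta(v,z),\ \delta(u,z)+\delta(v,y)\}-\delta(u,v)-\delta(y,z)\big).$$

Buneman [6] selected the split $A|B$ when every quartet with $u,v\in A$ and $y,z\in B$ has positive weight. Moulton and Steel [13] relaxed this to a condition on the average of the $n-3$ smallest weights, where $n=|X|$. The **clean splits** of Bryant and Berry [5] use the $(|A|-1)(|B|-1)$ smallest weights.

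The series in [5] ends with a much more tolerant criterion. Write $\bar\beta_\delta(UV|YZ)$ for the average of $\beta_\delta(uv|yz)$ over $U\times V\times Y\times Z$. A split with $|A|,|B|\ge2$ is **stable** if its index

$$\mu^s_\delta(A|B)=\min\{\bar\beta_\delta(UV|YZ): A=U\uplus V,\ B=Y\uplus Z,\ \ U,V,Y,Z\ne\emptyset\}$$

is positive. Stable splits fit together in one tree, and they include the nontrivial splits of all the earlier families [5, Theorems 3.1 and 3.2].

A stable split can be contradicted by a constant fraction of its quartets. For example, divide each of $A$ and $B$ into four equal groups. Let $\delta$ be $3$ within groups, $0$ between groups on the same side, and $1$ between $A$ and $B$. At most a quarter of the pairs in $U\times V$, or in $Y\times Z$, lie within a group, so $A|B$ is stable. Yet the fraction of its quartets with negative weight tends to $7/16$.

Constructing the set of stable splits is NP-hard [5, Theorem 3.7], and the same holds for stable clusters, the rooted version of the notion. For clusters the difficulty lies only in verification, because the average linkage tree contains them all [5, Theorem 2.4]. Guarantees of this kind became central to the theory of Balcan, Blum, and Vempala [2], and stable clusters have recently been used in the axiomatic study of hierarchical clustering [11].

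The unrooted counterpart of this guarantee has been missing. One might root the data at an object and apply average linkage, but this can fail even for a clean split [5, Section 3.5]. The agglomerative methods of Gronau and Moran [8] are guaranteed to contain the Buneman splits. Hypercleaning [3] tolerates any fixed multiple of $|A||B|$ errors in unweighted quartet data. We know of no earlier subexponential algorithm whose output contains all stable splits of a dissimilarity.

Our main result is an algorithm that builds such a tree in quasi-polynomial time (Theorem 2.1). It needs no triangle inequality, no lower bound on the index, and no assumption on the sizes of the sides or the range of the entries. The tree may have additional splits, and we do not obtain polynomial time. For any prescribed positive threshold, we derive a continuous method that returns all splits whose index reaches the threshold (Theorem 4.1).

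We also show why the rooted argument does not carry over. That argument uses only average similarities between sets. For the splits defined by the corresponding condition, which we call mean-stable, finding a containing tree is NP-hard (Theorem 4.2). Table I summarises the position.

**TABLE I.** Constructing a Tree That Contains a Family of Splits of a Dissimilarity

| Family, in increasing order | Complexity | Source |
|---|---|---|
| Buneman splits | $O(n^3)$ | [5] |
| Refined Buneman splits | $O(n^3)$ | [4] |
| Clean splits | $O(n^5)$ | [5] |
| Stable splits | $N^{O(\log^2 n)}$ | Theorem 2.1 |
| Mean-stable splits | NP-hard | Theorem 4.2 |

The algorithm is agglomerative. We first suppose that a guide, who knows one stable split, supplies rough averages over its two sides. The core of the paper is a dichotomy: either these averages lead to an amalgamation that respects the split, or the data can be magnified by a factor of two while keeping certain bounds. Stability limits the number of magnifications. We then show that the guide needs to intervene only $O(\log^2 n)$ times, so all possible interventions can be tried.

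Replacing unknown averages by exhaustive search goes back to work on dense optimisation problems [1]. Fixing the clear cases and continuing with the remainder is used in [10]. Our way of limiting the interventions is the multiplicative weights rule [12], as applied by Hardt and Rothblum [9] to adaptively chosen averages. The new ingredient is the dichotomy, which has to cope with unbounded entries and arbitrarily small support.

## 2. GUIDED AGGLOMERATION

### 2.1. *Definitions*

A dissimilarity is symmetric, non-negative, and zero on the diagonal. We write $\bar\delta(U,V)$ for its average over $U\times V$, and $t^+$ for $\max\{t,0\}$. Two splits $A|B$ and $C|D$ are **incompatible** if $A\cap C$, $A\cap D$, $B\cap C$, and $B\cap D$ are all non-empty. A collection with no incompatible pair is the set of splits of an $X$-tree [6].

Let $N\ge n$ be the length of the binary encoding of $\delta$. In Sections 2 and 3 we clear denominators and take $\delta$ to be integer valued. Put $\Delta=\max\{1,\max\delta\}$, so that $\log\Delta=O(N)$.

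Fix a stable split $A|B$. A **configuration** is a partition of $X$ into **blocks**, two of which are distinguished as the **anchors** $a$ and $b$. The set of remaining blocks is $W$. The configuration is **correct** if $a\subseteq A$, $b\subseteq B$, and every block lies within one side. An amalgamation of blocks is **safe** if it preserves correctness.

In a correct configuration, $W$ is the disjoint union of the set $W_A$ of its blocks inside $A$ and the set $W_B$ of its blocks inside $B$. Put

$$n_A=|A|-|a|,\qquad n_B=|B|-|b|,\qquad p=n_A/|A|,\qquad q=n_B/|B|.$$

A block $v\subseteq A$ has weight $p_v=|v|/|A|$, and a block $y\subseteq B$ has weight $q_y=|y|/|B|$. Thus $p_a=1-p$ and $q_b=1-q$. When $p,q>0$ we also use the probability distributions $\bar p_v=p_v/p$ on $W_A$ and $\bar q_y=q_y/q$ on $W_B$. For $R\subseteq W$, we write $\bar p(R)$ for the probability of $R\cap W_A$.

An algorithm that is told $|A|$ knows $n_A,n_B,p,q$. It does not know $W_A$ or $W_B$.

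### 2.2. *Estimates and Offers*

Let $\varepsilon$ be a small absolute constant, the square of a rational, to be fixed in Section 3. A **guide** for $A|B$ answers two kinds of request. We describe them for $A$; both are also available for $B$.

(i) An **estimate**. Given $F:W\to\mathbb Q$, with $\|F\|=\max|F|$, the guide returns an integer multiple of $\varepsilon^2\|F\|$ that is within $\varepsilon^2\|F\|$ of $\sum_{v\in W_A}\bar p_vF(v)$.

(ii) An **offer**. A set $R\subseteq W$ offered to $A$ is acceptable if $R\subseteq W_A$ and $\bar p(R)\ge\varepsilon^2$. An accepted set is amalgamated with $a$.

Requests are made in batches. If a batch contains acceptable offers, the guide accepts one of them. Otherwise it declines them all.

PROPOSITION 2.1. *For a suitable $\varepsilon$ there is a deterministic procedure with the following property. Given $\delta$, the number $|A|$, a correct configuration for a stable split $A|B$ with $n_A,n_B>0$, and a guide, it makes a safe amalgamation. It runs in time polynomial in $N$, uses $O(\log(n\Delta))$ batches of $O(n)$ requests, and commutes with relabelling of $X$.*

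We prove this in Section 3.

### 2.3. *Construction of the Tree*

THEOREM 2.1. *Given a rational dissimilarity $\delta$ on $n$ objects with encoding length $N$, one can construct, deterministically and in time $N^{O(\log^2 n)}$, an $X$-tree $\mathcal T(\delta)$ that contains every stable split of $\delta$. The construction commutes with relabelling of $X$.*

*Proof.* Fix a stable split $A|B$, and suppose that we are given $|A|$ and one object from each side. Start from singleton blocks, with these two objects as anchors. After fewer than $n$ calls to Proposition 2.1 we have $n_A=0$ or $n_B=0$, and one anchor is then a side of the split. We arrange that the guide is almost always silent during this run.

Silence in response to offers means that they are declined. An acceptance multiplies $n_A$ or $n_B$ by at most $1-\varepsilon^2$, so there are $O(\log n)$ acceptances.

For estimates on the side $A$, divide the run into epochs. A new epoch begins when $n_A$ has fallen below half its value at the start of the current one. There are $O(\log n)$ epochs. Let $S$ be the set $A-a$ at the start of an epoch; its size is known to the algorithm. At that time give every object $i\in X$ the weight $w_i=1$.

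Consider a request $F$, scaled so that $\|F\|=1$. Regard $F$ as a function on $X$ that is constant on blocks and zero on the current anchors. The required mean is $(|S|/n_A)\operatorname{av}_S F$, where $|S|/n_A\le2$. The algorithm proposes

$$\hat F=\sum_i w_iF(i)\Big/\sum_i w_i$$

as a value for $\operatorname{av}_S F$. Put $\theta=\varepsilon^2/4$. If all proposals in the batch are within $\theta$ of the truth, the guide is silent. Rounding $(|S|/n_A)\hat F$ to the nearest multiple of $\varepsilon^2$ then gives a valid estimate.

Otherwise the guide makes a **correction**: it names an inaccurate request and the sign $\sigma$ of $\operatorname{av}_SF-\hat F$. The algorithm multiplies each $w_i$ by $1+\sigma\theta F(i)/2$ and proposes answers to the batch again.

The quantity $\ln\sum_iw_i-\operatorname{av}_{i\in S}\ln w_i$ is non-negative and starts at $\ln n$. Since $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$, a correction lowers it by at least

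$$\tfrac{\theta}{2}\,\sigma(\operatorname{av}_SF-\hat F)-\theta^2/4\ \ge\ \theta^2/4 .$$

Each epoch therefore has $O(\log n)$ corrections. The side $B$ is treated in the same way.

The whole run is thus determined by its initial data and $O(\log^2n)$ interventions. Each intervention is specified by a batch, a request in that batch, and possibly a sign, so it has $N^{O(1)}$ possible forms. We simulate the run for all choices of initial data and interventions. A simulation is abandoned if a call exceeds its allowed number of batches, if the anchors are joined, or if an anchor exceeds the declared size of its side. Every simulation takes polynomial time (see the end of Section 3.4). We obtain a list $\mathcal L$ of $N^{O(\log^2n)}$ splits that includes all stable splits.

Finally, discard $A|B\in\mathcal L$ if some incompatible $C|D\in\mathcal L$ gives $\bar\beta_\delta(UV|YZ)\le0$, where

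$$U=A\cap C,\quad V=A\cap D,\quad Y=B\cap C,\quad Z=B\cap D.$$

No stable split is discarded. As in [5, Theorem 3.2], the inequality $\beta_\delta(uv|yz)+\beta_\delta(uy|vz)\le0$ shows that two incompatible splits cannot both remain. The remaining splits define $\mathcal T(\delta)$. Neither the set of simulations nor the discarding rule depends on the labels. ∎

COROLLARY 2.1. *Constructing a tree that contains all stable splits of a dissimilarity is not NP-hard under polynomial time Turing reductions, unless every problem in NP can be solved in time $2^{O(\log^3 m)}$ on inputs of length $m$.*

## 3. FINDING A SAFE AMALGAMATION

Throughout this section the stable split and a correct configuration are fixed. By exchanging the sides we may assume that $p\ge q>0$. The constants in $O(\cdot)$ are absolute, and in particular do not depend on $\varepsilon$. We choose $\varepsilon$ small enough for the finitely many comparisons below, and put $\eta=\sqrt\varepsilon$.

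The procedure first offers every single block of $W$ to each side. If an offer is accepted, we are done. We may therefore assume that

$$p_u<\varepsilon^2p\quad(u\in W_A),\qquad q_z<\varepsilon^2q\quad(z\in W_B).\tag{1}$$

The rest of the procedure consists of rounds of nine steps. Each step is applied to all blocks, or all pairs of blocks, at once. As soon as a step identifies safe amalgamations, they are all made and the procedure stops. This convention avoids any dependence on labels.

Unless a range is shown, $v$ runs over all blocks inside $A$ and $y$ runs over all blocks inside $B$, anchors included.

### 3.1. *Normal Kernels*

A **kernel of magnification** $\kappa>0$ is a function on pairs of blocks of the form

$$K(x,w)=-\kappa\,\bar\delta(x,w)-g(x)-g(w)\quad(x\ne w),\qquad K(x,x)=0,$$

where $g$ is arbitrary. The freedom to choose $g$ is the same freedom that underlies the Farris transform. For four distinct blocks put

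$$\omega(uv|yz)=K(u,v)+K(y,z)-\max\{K(u,y)+K(v,z),\ K(u,z)+K(v,y)\}.$$

This quantity does not depend on $g$.

LEMMA 3.1. *For $z\in W_B$ and non-empty $U\subseteq W_A$,*

$$\sum_{u\in U}p_u\sum_{v\notin U}\sum_{y\ne z}p_vq_y\,\omega(uv|yz)>0.\tag{2}$$

*For $u\in W_A$ and $z\in W_B$,*

$$t(u,z):=\sum_{v\ne u}\sum_{y\ne z}p_vq_y\,\omega(uv|yz)\ \ge\ \kappa n^{-4}.\tag{3}$$

*Proof.* A minimum of averages is at least the average of the minima. Hence $\omega(uv|yz)\ge2\kappa\bar\beta_\delta(uv|yz)$, with the blocks regarded as sets of objects. The sum of $2|u||v||y||z|\,\bar\beta_\delta(uv|yz)$ over the indices in (2) is an integer, and it is positive by stability. This gives (2). For (3), take $U=\{u\}$ and divide by $|u||z||A||B|\le n^4$. ∎

We use two truncation levels,

$$M=\frac1{\varepsilon p}\ \le\ L=\frac1{\varepsilon q}.$$

For $T>0$ and $x,w\in W$, put $K_T(x,w)=\max\{K(x,w),-T\}$. On pairs involving an anchor, put $K_T=K$. Let $e_T=K_T-K\ge0$. Two blocks of $W$ are **far** if $K(x,w)<-M$. A pair involving an anchor is never far.

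For $x\in W$ define

$$G_A(x)=\sum_{v\ne x}\sum_yp_vq_y\min\{e_L(x,y),e_L(v,y)\},$$

$$G_B(x)=\sum_v\sum_{y\ne x}p_vq_y\min\{e_L(x,v),e_L(v,y)\}.$$

One very negative entry cannot make the maximum in $\omega$ small, since the other sum is still available. Two such entries sharing a block can do so, and $G_A$ and $G_B$ measure this effect.

DEFINITION. A kernel is **normal** if, for all $x,w\in W$,

(N1) $K(x,w)\le M$;

(N2) $\sum_vp_v|K_M(x,v)|\le1$ and $\sum_yq_y|K_L(x,y)|\le1$;

(N3) $G_A(x)\le1$ and $G_B(x)\le1$.

The kernel $-\bar\delta/\Delta$, with zero diagonal, is normal. We shall show that a round which starts with a normal kernel either makes a safe amalgamation or produces a normal kernel of twice the magnification. The algorithm never has to test normality.

Assume from now on that $K$ is normal. For $x\in W$, condition (N2) gives

$$\sum_{v\text{ far from }x}p_v\le\frac1M,\qquad \sum_{y\text{ far from }x}q_y\le\frac1M,\qquad \sum_{y:\,e_L(x,y)>0}q_y\le\frac1L.\tag{4}$$

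Note that $1/M\le\varepsilon$. For $T\in\{M,L\}$ it also gives

$$\sum_vp_v|K_T(x,v)|\le T/M,\qquad\sum_yq_y|K_T(x,y)|\le1.\tag{5}$$

### 3.2. *Control of the Very Negative Entries*

Fix $u\in W_A$, $z\in W_B$, and $T\in\{M,L\}$. For $v\ne u$ and $y\ne z$ put

$$S_1=K_T(u,y)+K_T(v,z),\qquad S_2=K(u,z)+K_T(v,y),$$

$$r_T(v,y)=\min\{e_T(u,y)+e_T(v,z),\ e_T(v,y)\}.$$

The maximum in the definition of $\omega(uv|yz)$ is

$$S^*=\max\{S_1-e_T(u,y)-e_T(v,z),\ S_2-e_T(v,y)\}\ \ge\ \min\{S_1,S_2\}-r_T(v,y).\tag{6}$$

LEMMA 3.2. $\displaystyle\sum_{v\ne u}\sum_{y\ne z}p_vq_y\,r_T(v,y)\le G_A(u)+G_B(z)+2\varepsilon.$

*Proof.* We have

$$r_L\le r_M\le\min\{e_M(u,y),e_M(v,y)\}+\min\{e_M(v,z),e_M(v,y)\}.$$

Put $d=e_M-e_L$. Then $0\le d\le\min\{L-M,|K_L|\}$, and $d=L-M$ wherever $e_L>0$. Considering the cases $e_L(u,y)=0$ and $e_L(u,y)>0$ separately, we get

$$\min\{e_M(u,y),e_M(v,y)\}\le\min\{e_L(u,y),e_L(v,y)\}+d(u,y)\,\mathbf 1[v\text{ far from }y].$$

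In the same way,

$$\min\{e_M(v,z),e_M(v,y)\}\le\min\{e_L(v,z),e_L(v,y)\}+d(v,y)\,\mathbf 1[v\text{ far from }z].$$

By (4) and (N2), each term involving $d$ has weighted sum at most $1/M$. ∎

LEMMA 3.3. *The magnification of a normal kernel is at most $11n^4$. Moreover, $H=pq\,e_L$ satisfies*

$$\sum_{v\in W_A}\bar p_vH(u,v)\le12\quad(u\in W_A),\qquad\sum_{y\in W_B}\bar q_yH(z,y)\le12\quad(z\in W_B).\tag{7}$$

*Proof.* Suppose that $|K(u,z)|\le\varepsilon T$. For $(v,y)=(a,b)$ use $S^*\ge S_1$. For the other pairs use $S^*\ge-|S_1|-|S_2|-r_T$, which follows from (6). We bound the resulting contributions to $t(u,z)$.

By (5), the four terms $K_T(u,v)$, $K_T(y,z)$, $K_T(u,y)$, and $K_T(v,z)$ contribute at most $2T/M+2$. The pairs other than $(a,b)$ have total weight at most $2p$, so $K(u,z)$ contributes at most $2T/M$. On these pairs $K_T(v,y)$ contributes at most $p+q\le2$, by (5) when $v\in W_A$ and by (N2) when $v=a$. By Lemma 3.2 and (N3), $r_T$ contributes at most $3$. Therefore

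$$0<t(u,z)\le\frac{11T}{M}-(1-q_z)\sum_vp_ve_T(u,v)-(1-p_u)\sum_yq_ye_T(z,y).\tag{8}$$

Given $z\in W_B$, (N2) supplies $u\in W_A$ with $|K_M(u,z)|\le1/p=\varepsilon M$. This entry is not truncated, so (8) applies with $T=M$. It gives $t(u,z)\le11$, which bounds the magnification by (3). Using (1), it also gives $\sum_yq_ye_L(z,y)\le12$.

Given $u\in W_A$, (N2) likewise supplies $z\in W_B$ with $|K(u,z)|\le\varepsilon L$. Now (8) with $T=L$ gives $\sum_vp_ve_L(u,v)\le12p/q$. Both parts of (7) follow. ∎

LEMMA 3.4. *With one batch of estimates we can either make a safe amalgamation or ensure that $G_A(x)$ and $G_B(x)$ are $O(\varepsilon)$ for every $x\in W$.*

*Proof.* By (4), the support of any row $H(x,\cdot)$ has probability at most $\varepsilon$ under each of $\bar p$ and $\bar q$. The definitions of $G_A$ and $G_B$ are unchanged if $p_v,q_y,e_L$ are replaced by $\bar p_v,\bar q_y,H$, with the anchors omitted. Hence, by (7),

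$$G_B(u)\le12\varepsilon\quad(u\in W_A),\qquad G_A(z)\le12\varepsilon\quad(z\in W_B).\tag{9}$$

These facts and (7) are symmetric in $A$ and $B$, and we use nothing else. For this proof we may therefore assume that $n_A\le n_B$. Put $m_w=|w|/n_B$ for $w\in W$. These numbers are known, and they satisfy $m_w=\bar q_w$ on $W_B$ and $m_w\le\bar p_w$ on $W_A$.

*Step 1.* For distinct $x,x'\in W$ compute

$$c(x,x')=\sum_{w\in W}m_w\min\{H(x,w),H(x',w)\},$$

and put $c(x,x)=0$. If $x\in W_A$ and $x'\in W_B$, bound the minimum by $H(x,w)$ on $W_A$ and by $H(x',w)$ on $W_B$. Then (7) gives $c(x,x')\le24$. So any pair with $c(x,x')>24$ can be safely amalgamated. Assume that there is no such pair.

*Step 2.* Estimate $\sum_{v\in W_A}\bar p_vc(x,v)$, with error at most $24\varepsilon^2$. The terms with $w\in W_B$ add up to $G_A(x)$. By (7), those with $w\in W_A$ add up to at most

$$12\,\bar p(\{w:H(x,w)>0\})\le12\varepsilon.$$

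If the estimate exceeds $30\varepsilon$, then $G_A(x)>12\varepsilon$, and (9) allows us to join $x$ to $a$. If this happens for no $x$, then $G_A\le31\varepsilon$ throughout $W$.

*Step 3.* Compute

$$s(x,w)=\sum_{w'\in W-\{x\}}m_{w'}\min\{H(x,w),H(w,w')\},\qquad\Gamma(x)=\sum_{w\in W}\frac{|w|}{n_A}\big(s(x,w)-12\big)^+ .$$

Write $s=s_A+s_B$ according to the side of $w'$. For $w\in W_A$ we have $s_A\le12$ by (7), so

$$s_B-12\cdot\mathbf 1[H(x,w)>0]\le(s-12)^+\le s_B.$$

For $w\in W_B$ we have $s_B\le12$, so $0\le(s-12)^+\le s_A$. With the weights $|w|/n_A$, the sum of $s_B$ over $W_A$ is $G_B(x)$, and the sum of $s_A$ over $W_B$ is $G_A(x)$. Hence

$$G_B(x)-12\varepsilon\le\Gamma(x)\le G_A(x)+G_B(x).$$

If $\Gamma(x)>50\varepsilon$, then $G_B(x)>12\varepsilon$, and (9) allows us to join $x$ to $b$. If this happens for no $x$, then $G_B\le62\varepsilon$ throughout $W$. ∎

### 3.3. *Linear Consequences of Stability*

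Assume that Steps 1–3 made no amalgamation. We can now bound the quartet weights by linear expressions in the truncated entries.

LEMMA 3.5. *Let $u\in W_A$ and $z\in W_B$ be not far. For all $v,y$ and $T\in\{M,L\}$ put*

$$\ell(v,y)=K_M(u,v)+K_L(y,z)-K_L(u,y)-K_M(v,z),$$

$$\ell_T(v,y)=K_M(u,v)+K_L(y,z)-K(u,z)-K_T(v,y).$$

*There are numbers $D(v,y)\ge0$, for $v\ne u$ and $y\ne z$, such that*

$$\omega(uv|yz)\le\min\{\ell,\ell_M,\ell_L\}+D(v,y),\qquad\sum_{v\ne u}\sum_{y\ne z}p_vq_yD(v,y)=O(\varepsilon).$$

*The terms with $v=u$ or $y=z$ contribute $O(\varepsilon)$ to $\sum p_vq_y|\ell|$ and to $\sum p_vq_y|\ell_T|$.*

*Proof.* Take $S_1,S_2$ with $T=M$, and put $D=\max\{S_1,S_2\}-S^*\ge0$. The bound on $\omega$ follows from $K\le K_L\le K_M$. Note that $|K(u,z)|\le M$, by (N1) and the hypothesis.

If none of the pairs $uy$, $vz$, $vy$ is far, then $D=0$. Three cases remain.

(i) *The pair $vy$ is not far, but $uy$ or $vz$ is.* Here $S^*\ge S_2$, so $D\le(S_1-S_2)^+$. If $uy$ is far, then $K_M(u,y)=-M\le K(u,z)$, and so

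$$D\le|K_M(v,z)|+|K_M(v,y)|.$$

By (4) and (5), the weighted sum over all $v$ and all $y$ far from $u$ is at most $2/M$. If $vz$ is far, then $D\le|K_M(u,y)|+|K_M(v,y)|$, and the same bound holds.

(ii) *Only $vy$ is far.* Here $S^*\ge S_1$ and $S_2=K(u,z)-M\le0$. Hence $D\le|K_M(u,y)|+|K_M(v,z)|$. By (4) and (5), the weighted sum over far pairs $vy$ is at most $2/M$.

(iii) *The pair $vy$ is far, and so is $uy$ or $vz$.* All four blocks lie in $W$, so $|S_1|,|S_2|\le2M$. By (6), $D\le4M+r_M$. By (4), these pairs $(v,y)$ have total weight at most $2/M^2$. Lemmas 3.2 and 3.4 bound their contribution by $8/M+O(\varepsilon)$.

Each contribution is $O(\varepsilon)$. Finally, by (5), the terms with $v=u$ contribute at most $3Mp_u$ to each of the last sums in the statement, and those with $y=z$ contribute at most $3Lq_z$. Both quantities are at most $3\varepsilon$, by (1). ∎

For $x\in W$ define

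$$f_A(x)=\sum_vp_vK_M(x,v),\qquad f_B(x)=\sum_yq_yK_L(x,y),\qquad\phi=f_A-f_B.$$

The anchor terms are known, and $pM\varepsilon^2=qL\varepsilon^2=\varepsilon$. One batch therefore gives approximations $\hat f_A,\hat f_B$ with error at most $\varepsilon$. Put $\hat\phi=\hat f_A-\hat f_B$.

We shall use offers in the following way.

OFFER RULE. Suppose that $\bar p(R)\ge\varepsilon^2$, and that $x\in W_A$ implies $R\subseteq W_A$. Offer $R$ to $A$. If an offer in the batch is accepted, we have a safe amalgamation. If all are declined, then $x\in W_B$, and we can safely join $x$ to $b$.

LEMMA 3.6. *We can either make a safe amalgamation or ensure that $\phi$ varies by $O(\varepsilon)$ over $W$.*

*Proof.* In Lemma 3.5,

$$\sum_{v,y}p_vq_y\,\ell(v,y)=\phi(u)-\phi(z).\tag{10}$$

By (3), there is therefore an absolute constant $C$ such that $\hat\phi(u)\ge\hat\phi(z)-C\varepsilon$ whenever $u\in W_A$ and $z\in W_B$ are not far.

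Among the blocks $w\in W$ not far from $x$, let $R^-(x)$ contain those with $\hat\phi(w)<\hat\phi(x)-C\varepsilon$. Let $R^+(x)$ contain those with $\hat\phi(w)>\hat\phi(x)+C\varepsilon$. If $x\in W_B$, then $R^-(x)$ misses $W_A$. If $x\in W_A$, then $R^+(x)\subseteq W_A$.

*Step 4.* Estimate $\bar p(R^-(x))$. If the estimate exceeds $\varepsilon^2$, join $x$ to $a$. If this happens for no $x$, then $\bar p(R^-(x))\le2\varepsilon^2$ for all $x$.

*Step 5.* Suppose that $\hat\phi$ varies by more than $2C\varepsilon$. Let $x$ be any minimiser of $\hat\phi$ and $x'$ any maximiser. A block of $W$ that is far from neither lies in $R^+(x)\cup R^-(x')$. By (4),

$$\bar p(R^+(x))\ge1-2\varepsilon-2\varepsilon^2.$$

Apply the offer rule to each minimiser $x$, with the set $R^+(x)$. ∎

Assume that Steps 4 and 5 also made no amalgamation. We now centre the kernel. Obtain an estimate of the $\bar p$-mean of the function

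$$u\mapsto\hat f_A(u)-p_aK(u,a)-2p\hat f_B(u),$$

which is $O(1)$ by (N2). Call the estimate $2pc_0$, and put $g=\hat f_B+c_0$ on $W$. For $x,w\in W$ and $T\in\{M,L\}$ define

$$J_T(x,w)=K_T(x,w)-g(x)-g(w),$$

$$P(x)=\sum_{v\in W_A}p_vJ_M(x,v),\qquad Q(x)=\sum_{y\in W_B}q_yJ_L(x,y).$$

We have $|g|=O(1/p)=O(\varepsilon M)$. Hence $|J_T|\le2T$ and $P,Q=O(1)$, while far pairs have $pJ_M=-1/\varepsilon+O(1)$. By Lemma 3.6,

$$f_A-g\ \text{ and }\ f_B-g\ \text{ each vary by }O(\varepsilon)\text{ over }W.\tag{11}$$

The choice of $c_0$ gives

$$\sum_{u\in W_A}\bar p_uP(u)=\sum_{u\in W_A}\bar p_u\big(f_A(u)-p_aK(u,a)-2pg(u)\big)=O(\varepsilon).\tag{12}$$

LEMMA 3.7. *Let $u\in W_A$ and $z\in W_B$. Then*

(i) $pJ_M(u,z)\le P(z)+O(\varepsilon)$;

(ii) $qJ_M(u,z)\le Q(u)+O(\varepsilon)$, *provided that $u$ and $z$ are not far;*

(iii) $P(z)\ge-O(\varepsilon)$.

*Proof.* Part (i) is immediate for far pairs. Otherwise apply Lemma 3.5 in (3), using $\ell_L$ for $v\in W_A$ and $\ell$ for $v=a$. For $v\in W_A$, (11) gives

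$$\sum_yq_y(\ell_L-\ell)=f_B(u)-f_B(v)+K_M(v,z)-K(u,z)=J_M(v,z)-J_M(u,z)+O(\varepsilon).$$

With (10) and Lemma 3.6, this yields $0<P(z)-pJ_M(u,z)+O(\varepsilon)$.

For (ii), use $\ell_M$ for $y\in W_B$ and $\ell$ for $y=b$. For $y\in W_B$,

$$\sum_vp_v(\ell_M-\ell)=K_L(u,y)-K(u,z)+f_A(z)-f_A(y)=J_L(u,y)-J_M(u,z)+O(\varepsilon).$$

Hence $0<Q(u)-qJ_M(u,z)+O(\varepsilon)$.

For (iii), let $U$ be the set of blocks of $W_A$ that are not far from $z$. The function $u\mapsto P(z)-pJ_M(u,z)$ has $\bar p$-mean zero. It is at least $-O(\varepsilon)$ by (i), and at least $1/(2\varepsilon)$ on $W_A-U$. Therefore $\bar p(W_A-U)=O(\varepsilon^2)$. In particular, $U$ is non-empty.

For $u,v\in U$, (11) gives

$$\sum_yq_y\,\ell(v,y)=J_M(u,v)-J_M(v,z)+O(\varepsilon).$$

Apply Lemma 3.5 in (2), and write the sum over $v\notin U$ as the full sum (10) minus the sum over $v\in U$. After division by $p$ we obtain

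$$\sum_{u,v\in U}\bar p_up_v\big(J_M(u,v)-J_M(v,z)\big)\le O(\varepsilon).$$

Extending both sums to $W_A$ changes the left side by $O(\varepsilon^2pM)=O(\varepsilon)$. The extended sum equals $\sum_{u\in W_A}\bar p_uP(u)-P(z)$, and (12) completes the proof. ∎

### 3.4. *Doubling the Magnification*

LEMMA 3.8. *We can either make a safe amalgamation or ensure that, for all distinct $x,w\in W$,*

$$pJ_M(x,w)\le3\eta,\qquad\sum_{v\in W_A}p_v|J_M(x,v)|=O(\eta),\qquad\sum_{y\in W_B}q_y|J_L(x,y)|=O(\eta).\tag{13}$$

*Proof.* Obtain approximations $\hat P,\hat Q$ with error $O(\varepsilon)$.

*Step 6.* If $\hat P(x)<-\eta$, join $x$ to $a$. This is safe by Lemma 3.7(iii).

*Step 7.* If $\hat P(x)>\eta$, put

$$R=\{w\in W:\ pJ_M(x,w)-\hat P(w)>\eta/2\}.$$

By Lemma 3.7(i), $x\in W_A$ implies $R\subseteq W_A$. The function of $w$ that defines $R$ is at most $3/\varepsilon$. By (12), its $\bar p$-mean is $P(x)+O(\varepsilon)\ge3\eta/4$. Hence $\bar p(R)\ge\varepsilon\eta/12\ge\varepsilon^2$, and the offer rule applies.

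If neither step applies, then $|P|\le2\eta$ throughout $W$.

*Step 8.* If $pJ_M(x,w)>3\eta$ for distinct $x,w\in W$, amalgamate them. By Lemma 3.7(i), they cannot lie on opposite sides.

Otherwise the first bound in (13) holds. By (1), the diagonal term $J_T(x,x)=-2g(x)$ contributes $O(\varepsilon^2)$ to either sum in (13). Since $|t|=2t^+-t$,

$$\sum_{v\in W_A}p_v|J_M(x,v)|\le6\eta-P(x)+O(\varepsilon^2)\le9\eta.\tag{14}$$

*Step 9.* If $\hat Q(x)<-20\eta$, put

$$R=\{w\in W:\ p|J_M(x,w)|\le18\eta\}.$$

By (14) and Markov's inequality, $\bar p(R)\ge1/2$. A block $w\in R$ is not far from $x$, and it has $qJ_M(x,w)\ge-18\eta$ because $q\le p$. By Lemma 3.7(ii), $x\in W_A$ implies $R\subseteq W_A$. So the offer rule applies.

If this step does not apply, then $Q\ge-21\eta$ throughout $W$. Off the diagonal we have $qJ_L\le qJ_M\le3\eta$. The argument for (14) now gives the last bound in (13). ∎

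Suppose that all nine steps have passed without an amalgamation. Extend $g$ to the anchors by

$$g(a)=\max_{x\in W}\big(K(x,a)-g(x)\big),\qquad g(b)=\max_{x\in W}\big(K(x,b)-g(x)\big).$$

For distinct blocks put

$$K'(x,w)=2\big(K(x,w)-g(x)-g(w)\big),\tag{15}$$

and put $K'(x,x)=0$. This is a kernel with twice the magnification of $K$.

LEMMA 3.9. *The kernel $K'$ is normal.*

*Proof.* For distinct $x,w\in W$ we have $K'(x,w)\le2J_M(x,w)\le6\eta/p\le M$. This proves (N1).

We claim that $|K'_T(x,w)|\le2|J_T(x,w)|$ for $x,w\in W$ and $T\in\{M,L\}$. This is clear on the diagonal. If $K(x,w)\ge-T$, it holds because $K'=2J_T$ at that pair. If $K(x,w)<-T$, then $K'\le2J_T\le-T$, so $|K'_T|=T\le2|J_T|$. By (13), the blocks of $W$ therefore contribute $O(\eta)$ to each sum in (N2).

For the anchors, note that

$$f_A(x)-g(x)=p_a\big(K(x,a)-g(x)\big)+P(x)+\sum_{v\in W_A}p_vg(v).$$

By (11) and (13), the quantity $p_a(K(x,a)-g(x))$ varies by $O(\eta)$ over $W$. Hence $p_a|K'(x,a)|=O(\eta)$. The same argument with $f_B$ and $Q$ gives $q_b|K'(x,b)|=O(\eta)$. This proves (N2), and so (4) holds for $K'$.

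Let $e'_L=K'_L-K'$. Since $4|g|\le L$ on $W$, we have $e'_L\le2e_L+2L$. Thus each minimum in the definition of $G_A$ or $G_B$ for $K'$ is at most $2L$ plus twice the corresponding minimum for $K$. It is zero unless both of its entries are positive. By (4) for $K'$, the pairs $(v,y)$ for which both are positive have total weight at most $1/(ML)$. The new values of $G_A$ and $G_B$ are therefore at most twice the old values plus $2/M$. They are $O(\varepsilon)$ by Lemma 3.4, which proves (N3). ∎

*Proof of Proposition 2.1.* Make the initial offers, and then perform rounds, starting from the normal kernel of magnification $1/\Delta$. A round that makes no amalgamation doubles the magnification and preserves normality, by Lemma 3.9. By Lemma 3.3, an amalgamation must occur within $1+\log_2(11n^4\Delta)$ rounds.

Each round uses a bounded number of batches of $O(n)$ requests, and polynomially many arithmetic operations. Passing from $K$ to $K'$ multiplies a common denominator of the entries, and an upper bound on their absolute values, by at most $n^{O(1)}$. All numbers therefore have polynomial length. This remains true for the possibly inaccurate answers used in the simulations of Theorem 2.1, since these are also bounded integer multiples of $\varepsilon^2\|F\|$. No step refers to the labels of the objects. ∎

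## 4. CONTINUITY AND A LIMIT TO FURTHER REFINEMENT

### 4.1. *A Continuous Construction*

The methods of [5, 13] assign edge lengths that vary continuously with the data, a split outside the tree having length zero. Theorem 2.1 gives a method of this kind once a resolution is fixed.

THEOREM 4.1. *For every positive integer $k$ there is a map from dissimilarities on $X$ to valued $X$-trees that*

(i) *is continuous and commutes with relabelling;*

(ii) *sends each additive dissimilarity to the tree that represents it;*

(iii) *gives positive length to every split with $\mu^s_\delta\ge2^{-k}$;*

(iv) *can be evaluated on rational input in time $(N+k)^{O(\log^2n)}$.*

*In particular, if $2^k\ge2n^4$, the map returns all stable splits of every integer valued dissimilarity.*

*Proof.* For $t\in[0,1)$ put $\delta_t=2^{-k}\lfloor2^k\delta+t\rfloor$, rounding entry by entry. At most $\binom n2+1$ different dissimilarities arise. For a split $S$, let $w_\delta(S)$ be the measure of the set of $t$ for which $S$ is a split of $\mathcal T(\delta_t)$. This is continuous in $\delta$, since $\delta_t\ne\delta'_t$ only on a set of measure at most $2^k\|\delta-\delta'\|_1$.

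Let $\mu_\delta(A|B)$ be the Buneman index, the minimum of $\beta_\delta(uv|yz)$ over $u,v\in A$ and $y,z\in B$. Let

$$h(\delta)=\max_{u,v,y,z\in X}\big(\delta(u,v)+\delta(y,z)-\max\{\delta(u,y)+\delta(v,z),\ \delta(u,z)+\delta(v,y)\}\big).$$

Then $h(\delta)\ge0$, with equality exactly when $\delta$ is additive. Put $s(S)=\mu_\delta(S)^++h(\delta)w_\delta(S)$, and give $S$ the length

$$\big(s(S)-\max\{s(S'):S'\text{ incompatible with }S\}\big)^+,$$

where an empty maximum is zero. The splits of positive length are compatible, and (i) holds. For additive $\delta$ we obtain the Buneman tree, which proves (ii). Only polynomially many splits have $s(S)>0$, namely Buneman splits and splits of the trees $\mathcal T(\delta_t)$. This gives (iv).

Suppose that $\mu^s_\delta(S)\ge2^{-k}$. Any two entries of $\delta_t-\delta$ differ by less than $2^{-k}$, so each quartet weight changes by less than $2^{-k}$. Hence $S$ is stable for every $\delta_t$, and $w_\delta(S)=1$. A split $S'$ incompatible with $S$ has $w_\delta(S')=0$ and is not a Buneman split. The length of $S$ is therefore $\mu_\delta(S)^++h(\delta)$.

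This is positive unless $\delta$ is additive and $S$ is not a split of its tree. In that case $S$, being compatible with all splits of the tree, would resolve one of its nodes. We could then divide each side of $S$ in two without dividing any branch at that node. All the resulting quartets would have weight zero, contrary to stability. This proves (iii).

For integer $\delta$, a positive stability index is at least $1/(2n^4)$. ∎

### 4.2. *Mean-Stable Splits*

Call a split $A|B$ with $|A|,|B|\ge2$ **mean-stable** if

$$\bar\delta(U,Y)+\bar\delta(V,Z)-\bar\delta(U,V)-\bar\delta(Y,Z)>0\tag{16}$$

for all partitions $A=U\uplus V$ and $B=Y\uplus Z$ into non-empty sets. This amounts to averaging the dissimilarity first and taking the quartet weight afterwards. Stable splits are mean-stable. Mean-stable splits are compatible, since two incompatible splits give opposite values in (16).

The proof of [5, Theorem 2.4] uses only the rooted form of (16), so average linkage finds every cluster satisfying that weaker condition. For splits the two conditions behave differently.

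THEOREM 4.2. *It is NP-hard, under Turing reductions, to construct a tree containing all mean-stable splits of a dissimilarity, even when the dissimilarity is a metric.*

*Proof.* We reduce from MAXIMUM CUT [7]. Take a graph on $\{1,\dots,m\}$, with $m\ge2$. Put $c(i,j)=2^m$ on edges and $c(i,j)=0$ on other pairs, and then add $2^{j-1}$ to the weight of $\{1,j\}$ for each $j>1$. There is now a unique bipartition of maximum weight, and it is a maximum cut of the graph. Let $I$ be one of its sides.

Let $X=\{1,\dots,m\}\cup\{1',\dots,m'\}$, and call $i$ and $i'$ partners. Extend $c$ to $X$ by zero. Let $\delta$ equal $\Lambda=3m^2\max c$ on pairs of partners, and equal $c$ elsewhere. Put $A=I\cup\{i':i\notin I\}$ and $B=X-A$. We show that $A|B$ is mean-stable.

If two partners lie in $U$ and $Y$, or in $V$ and $Z$, then the left side of (16) is at least $\Lambda/m^2-2\max c>0$.

Otherwise $Z$ is the set of partners of $U$, and $Y$ is the set of partners of $V$. With $j=|U|$, all four averages in (16) have denominator $j(m-j)$. Writing $c(\cdot,\cdot)$ for the total weight between two sets, the left side of (16) equals

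$$\frac{c(A,B)-c(V\cup Z,\ U\cup Y)}{j(m-j)}.$$

On $\{1,\dots,m\}$, the second split is obtained from the first by moving $j$ vertices to the opposite side. Since $0<j<m$, it gives a different bipartition, and the difference is positive.

A tree containing all mean-stable splits thus has $A|B$ among its $O(m)$ splits, and inspecting them yields a maximum cut. Adding $\Lambda$ to every off-diagonal entry makes $\delta$ a metric and leaves (16) unchanged. ∎

## 5. DISCUSSION

The NP-hardness result of Bryant and Berry left open whether stable splits are hard to find or only hard to recognise. For dissimilarity data, Theorem 2.1 reduces the search, in quasi-polynomial time, to the at most $n-3$ nontrivial splits of a single tree.

Theorem 4.2 identifies the feature of the definition that makes this possible. In its construction, one very large entry for each object forces the desired behaviour of all the averages. The minimum inside $\beta_\delta$ disregards such isolated entries, and Lemmas 3.4 and 3.5 turn that fact into an algorithm. Our proof relies throughout on the quartet weights coming from a dissimilarity, and it makes no claim about arbitrary separation weightings.

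The algorithm is not practical, since the constant in its exponent is very large. Whether polynomial time is possible remains open. The only superpolynomial cost is the enumeration of the guide's $O(\log n)$ acceptances and $O(\log^2n)$ corrections, so an efficient way to predict these would settle the question.

## APPENDIX: ALGORITHMS

ALGORITHM 1 (*One safe amalgamation, with a guide*).

1. Exchange the sides, if necessary, so that $p\ge q$.
2. Offer every block of $W$ to each side, and stop if an offer is accepted.
3. Set $K=-\bar\delta/\Delta$, with zero diagonal.
4. Repeat the following, stopping at the first step that makes an amalgamation.
   - Perform Steps 1–3 (Lemma 3.4).
   - Obtain $\hat f_A,\hat f_B$ and perform Steps 4 and 5 (Lemma 3.6).
   - Compute $g$, obtain $\hat P,\hat Q$, and perform Steps 6–9 (Lemma 3.8).
   - Replace $K$ by the kernel in (15).

ALGORITHM 2 (*A tree containing all stable splits*).

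1. Clear the denominators of $\delta$, and set $\mathcal L=\emptyset$.
2. For each pair of initial anchors, each value of $|A|$, and each sequence of interventions within the bounds in the proof of Theorem 2.1, do the following.
   - Call Algorithm 1 until $n_A=0$ or $n_B=0$, answering requests as in that proof.
   - If the simulation is not abandoned, add the resulting split to $\mathcal L$.
3. Mark each split of $\mathcal L$ that has non-positive average weight on its conflict with some incompatible split of $\mathcal L$.
4. Output the tree formed by the unmarked splits.
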